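\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\piref}{\pi_{\rm ref}}
\newcommand{\pistar}{\pi^\star_\beta}
\newcommand{\pit}{\tilde\pi}
\newcommand{\taut}{\tilde\tau}
\newcommand{\SEC}{\mathsf{SEC}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Coff}{C_{\rm off}}

\title{Hybrid Preference Optimization in One Round:\\ A Short Proof of the Sample Complexity Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid Preference Optimization (HPO) aligns a policy using both offline comparisons and online exploration. \citet{bose} bound its suboptimality in terms of a hybrid sequential extrapolation coefficient. We give a short, self-contained proof of this bound, with their algorithm and their tuning. It applies Markov's inequality to one exponential moment of the training objective and then examines a single round, chosen by pigeonhole. The argument also accounts for the reuse of offline labels, which the original proof does not. With a different tuning it lowers the exponential factor from $e^{2R_{\max}}$ to $e^{R_{\max}/2}$. Read literally, the printed theorem is false: it has a misplaced bracket and three tacit conditions. We make these explicit and show by counterexample that none of the four repairs can be omitted.
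\end{abstract}

\section{Introduction}\label{sec:intro}

Reinforcement learning from human feedback (RLHF) trains a policy on comparisons between pairs of responses. Comparisons collected in advance are cheap but may miss the responses that matter. Comparisons requested during training can be aimed at those responses, at a higher price. The HPO algorithm of \citet{bose} uses both kinds, by adding $\gamma$ offline comparisons to each update of the XPO algorithm of \citet{xpo}. Its main guarantee \citep[Theorem~1]{bose} is a suboptimality of order $\sqrt{(1+\gamma/T)\,\SEC/T}$ after $T$ rounds, up to logarithms and scale factors. The coefficient $\SEC$ decreases as offline coverage improves.

The existing proof is a regret analysis. It imports two results from XPO, controls the two parts of the objective separately, and sums the errors over all rounds. Yet HPO returns only its best iterate. \emph{Is it enough to understand one round?}

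It is. Some round in the second half of the run contributes at most $2\,\SEC/T$ to the sum defining $\SEC$. In such a round, a Chernoff bound shows that no poor policy beats the optimal policy on the training objective. Table~\ref{tab:comparison} sets the two proofs side by side.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Step & \citet{bose} & This paper\\
\midrule
Suboptimality & regret decomposition from XPO & it is a KL divergence\\
Likelihood to reward error & Lemma C.8 of XPO & variance of a two-point variable\\
Concentration & martingale Chernoff and Azuma--Hoeffding & one exponential moment\\
Use of $\SEC$ & decouple all rounds, sum two series & pick one round\\
Reused offline labels & treated as fresh & covered\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs.}\label{tab:comparison}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We prove the HPO guarantee (Theorem~\ref{thm:main}) from Markov's inequality, Jensen's inequality and Hoeffding's lemma. No lemma from the HPO or XPO papers is used.
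\item The proof gives an explicit bound for every optimism parameter (Theorem~\ref{thm:any}). In the label model of the original analysis, retuning removes the factor $\sqrt{(1+\gamma/T)\log T}$ and replaces $e^{2R_{\max}}$ by $e^{R_{\max}/2}$.
\item Our statement differs from the printed one in four places. We show that undoing any one of these changes makes it false (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:related} credits earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:hpo} states the algorithm and the upper bounds, and Section~\ref{sec:lower} compares them with the printed statement. Section~\ref{sec:conclusion} concludes. The whole proof is in Appendix~\ref{app:upper}. Appendix~\ref{app:lower} contains the counterexamples, on which the proof does not depend.

\section{Related Work}\label{sec:related}

\paragraph{DPO-related RLHF.}
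The closest work is \citet{bose} and the XPO analysis \citep{xpo} that it adapts; we know of no other proof of the HPO theorem. We keep XPO's split of the suboptimality into an extrapolation term and an optimism term. The identity between regularized suboptimality and KL divergence is standard and underlies Direct Preference Optimization (DPO) \citep{dpo}. Other algorithms have guarantees that are stronger in other respects: \citet{chen} obtain polynomial dependence on the reward range, and \citet{zhao} obtain logarithmic regret at fixed regularization. These results do not concern the iterates of HPO.

\paragraph{Other Theoretical Work.}
Each of our devices has a precedent. Taking the expected square root of a likelihood ratio is classical \citep{barron,zhang06}. Exponentiating a loss together with an optimism term comes from Feel-Good Thompson sampling \citep{zhang22}, which \citet{li} extend to dueling bandits. Selecting one round with small potential appears in \citet{du}. Completing a square against the likelihood term appears in the offline analysis of \citet{liu}. Our contribution is to combine these into a proof that needs no regret analysis, and to handle resampled labels within it.

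\paragraph{Theory of Hybrid RL.}
The benefit of offline data for online exploration with observed rewards is studied by \citet{song} and \citet{tan}, among others. The sequential extrapolation coefficient is due to \citet{sec}, its preference version to \citet{xpo}, and its hybrid version to \citet{bose}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Reinforcement Learning from Human Feedback}
As in \citet{xpo} and \citet{bose}, we work in a deterministic contextual MDP. A trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ starts at $s_1\sim\rho$, and action $a$ in state $s$ leads to a fixed state $s'=s'(s,a)$. States record the time step. Put $\pi(\tau)=\prod_j\pi(a_j|s_j)$ and $r(\tau)=\sum_j r(s_j,a_j)\in[0,R]$, where $R=R_{\max}$. Under $\pi\otimes\pit$, we draw $s_1\sim\rho$ and then, independently given $s_1$, draw $\tau\sim\pi$ and $\taut\sim\pit$.

\paragraph{Preference Model.}
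For two trajectories with the same initial state, $\tau$ beats $\taut$ with the Bradley--Terry probability $\sigma(r(\tau)-r(\taut))$, where $\sigma(x)=1/(1+e^{-x})$. A labelled pair is written $z=(\tau_+,\tau_-)$, winner first. Given $\beta>0$ and a reference policy $\piref$, the goal is to maximize
\[
J_\beta(\pi)=\E_\pi\Big[r(\tau)-\beta\log\frac{\pi(\tau)}{\piref(\tau)}\Big].
\]

\paragraph{The Optimal Policy.}
Set $V^\star=0$ after the last step. Working backwards, let $V^\star(s)$ be the number that normalizes
$\pistar(a|s)=\piref(a|s)\,e^{(r(s,a)+V^\star(s')-V^\star(s))/\beta}$.
The exponents telescope along a trajectory, so
\begin{equation}\label{eq:h}
h^{(\pi)}(\tau):=\beta\log\frac{\pi(\tau)}{\pistar(\tau)}=\beta\log\frac{\pi(\tau)}{\piref(\tau)}-r(\tau)+V^\star(s_1).
\end{equation}
Thus $\E_\pi h^{(\pi)}=\E V^\star(s_1)-J_\beta(\pi)$. The left side is $\beta$ times a KL divergence, so $\pistar$ is the optimal policy and
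\begin{equation}\label{eq:gap}
\gap(\pi):=J_\beta(\pistar)-J_\beta(\pi)=\E_\pi h^{(\pi)}.
\end{equation}
Let $g^{(\pi)}(\tau,\taut)=h^{(\pi)}(\tau)-h^{(\pi)}(\taut)$. By \eqref{eq:h}, this is the function $g^{(\pi)}$ of \citet{bose}, and the DPO likelihood of a labelled pair is
\begin{equation}\label{eq:p}
p_\pi(z):=\sigma\Big(\beta\log\frac{\pi(\tau_+)}{\piref(\tau_+)}-\beta\log\frac{\pi(\tau_-)}{\piref(\tau_-)}\Big)=\sigma\big(r(\tau_+)-r(\tau_-)+g^{(\pi)}(z)\big).
\end{equation}
In particular, $p_{\pistar}$ is the true law of the label.

\subsection{Offline, Online and Hybrid RLHF}\label{sec:labels}
Every online pair receives a new label. The offline dataset $\cD_{\rm off}$ consists of $N=N_{\rm off}$ arbitrary fixed pairs, from which the learner draws $\gamma\ge0$ times per round. We cover two models for their labels.

\paragraph{Fresh Labels.} Each draw receives an independent Bradley--Terry label. The martingale argument in Appendix~A.1 of \citet{bose} treats the draws this way. Here, and whenever $\gamma=0$, we set $M=1$.

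\paragraph{Stored Labels.} Each pair receives one independent Bradley--Terry label before the run, and every draw copies it. This is what their algorithm does. Here we set $M=1+R+2\gamma/N$.

\medskip\noindent
All probabilities include the randomness of the offline labels.

\section{Hybrid Preference Optimization}\label{sec:hpo}

\subsection{Algorithm Description}
HPO takes a finite policy class $\Pi$, a sampling strategy $\pi_{\rm samp}$, an integer $\gamma\ge0$ and an optimism parameter $\alpha>0$. It starts from $\pi^{(1)}=\pit^{(1)}=\piref$. Round $t=1,\dots,T$ has four steps.
\begin{enumerate}
\item Draw a pair from $\pi^{(t)}\otimes\pit^{(t)}$ and have it labelled, giving $z_t$.
\item Draw a minibatch $\cD^{(t)}_{\rm off}$ of $\gamma$ labelled offline pairs, uniformly with replacement. Let $\cD^{(t)}_{\rm hyb}$ be the multiset formed by this minibatch and $z_1,\dots,z_t$.
\item Draw a sample $\cD^{(t)}_{\rm opt}$ of $t+\gamma$ independent trajectories from $\pit^{(t)}$.
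\item Let $\pi^{(t+1)}$ be any minimizer over $\Pi$ of
\begin{equation}\label{eq:obj}
\alpha\sum_{\tau\in\cD^{(t)}_{\rm opt}}\log\pi(\tau)-\sum_{z\in\cD^{(t)}_{\rm hyb}}\log p_\pi(z),
\end{equation}
and set $\pit^{(t+1)}=\pi_{\rm samp}(\pi^{(1)},\dots,\pi^{(t+1)})$.
\end{enumerate}
The output $\widehat\pi$ is the policy among $\pi^{(1)},\dots,\pi^{(T)}$ with the largest $J_\beta$.

\subsection{Assumptions}
The two assumptions are those of \citet{bose}. We abbreviate $V=V_{\max}>0$.

\begin{assumption}[Policy realizability]\label{ass:real}
$\pistar\in\Pi$.
\end{assumption}

\begin{assumption}[Bounded density ratios]\label{ass:ratio}
$|\log(\pi(\tau)/\piref(\tau))|\le V/\beta$ for every $\pi\in\Pi$ and every $\tau$.
\end{assumption}

Together they give $|h^{(\pi)}|\le2V$ and $|g^{(\pi)}|\le4V$ for $\pi\in\Pi$.

\subsection{Model Complexity Measures}
Let $\Coff^{(\pi)}$ be the average of $(g^{(\pi)})^2$ over the $N$ offline pairs. It does not depend on their labels.

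\begin{definition}\label{def:sec}
For a sequence of policies and its samplers, put
\[
D_t(\pi)=\sum_{i<t}\E_{\pi^{(i)}\otimes\pit^{(i)}}\big[(g^{(\pi)})^2\big]+\gamma\,\Coff^{(\pi)},
\qquad
I_t=\frac{\big(\E_{\pi^{(t)}\otimes\pit^{(t-1)}}\,g^{(\pi^{(t)})}\big)^2}{V^2\vee D_t(\pi^{(t)})}.
\]
The hybrid sequential extrapolation coefficient $\SEC$ is the supremum of $\sum_{t\le T}I_t$ over policy sequences in $\Pi$.
\end{definition}

As in the original analysis, the initialization $\piref$ counts as admissible, and we read $\pit^{(0)}$ as $\piref$. We use only that $\SEC$ is a positive deterministic number with $\sum_{t=2}^TI_t\le\SEC$ along the run. Any such number may take its place.

\subsection{Main Results}
Throughout, $T\ge2$, $\delta\in(0,1)$ and $L=\log(|\Pi|T/\delta)$. The first result is the main theorem of \citet{bose}, with the repairs explained in Section~\ref{sec:lower}.

\begin{theorem}\label{thm:main}
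Let Assumptions~\ref{ass:real} and~\ref{ass:ratio} hold, with $V+R\ge1$. For stored labels, suppose also that $\min\{T,\gamma\}\le N$. Fix any absolute constant $c>0$ and run HPO with
\[
\alpha=c\cdot\frac{\beta}{(V+R)e^{2R}}\sqrt{\frac{L\log T}{(T+\gamma)\,\SEC}}.
\]
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
J_\beta(\pistar)-J_\beta(\widehat\pi)\lesssim(V+R)e^{2R}\sqrt{\frac{\big[1\vee(1+\gamma/T)\,\SEC\big]\,L\log T}{T}}.
\end{equation}
For fresh labels, one may instead delete ``$1\vee$'' and add $V\sqrt{L/(T+\gamma)}$ to the right side.
\end{theorem}

This follows by substitution from a bound that holds for every tuning and needs neither side condition.

\begin{theorem}\label{thm:any}
Let Assumptions~\ref{ass:real} and~\ref{ass:ratio} hold. For any $\alpha>0$, put $a=\alpha(T+\gamma)/\beta$ and $B=4(1+2V)e^{R/2}$. In either label model, with probability at least $1-\delta$,
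\begin{equation}\label{eq:any}
\gap(\widehat\pi)\le V\sqrt{\frac{2\,\SEC}{T}}+\frac{aB^2\,\SEC}{2T}+\frac{6ML}{a}+6V\sqrt{\frac{L}{T+\gamma}}.
\end{equation}
\end{theorem}

For example, choosing $\alpha$ so that $a=B^{-1}\sqrt{MLT/\SEC}$ gives
\[
\gap(\widehat\pi)\lesssim(1+V)e^{R/2}\sqrt{\frac{M\cdot\SEC\cdot L}{T}}+V\sqrt{\frac{L}{T+\gamma}}.
\]

\section{Lower Bounds for the Printed Statement}\label{sec:lower}

Theorem~\ref{thm:main} differs from the printed theorem in four places.
\begin{enumerate}
\item[(a)] \emph{The floor ``$1\vee$''.} The original proof reaches a bound with the extra term $V\sqrt{L/T}$ and drops that term in its last line. This requires a lower bound on $\SEC$. When $(1+\gamma/T)\,\SEC\ge1$, \eqref{eq:main} is exactly the printed bound. A similar floor appears in \citet{nan}.
\item[(b)] \emph{The scale $V+R\ge1$.} This follows from the usual convention $R_{\max}\ge1$, stated for example by \citet{chen}.
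\item[(c)] \emph{The condition $\min\{T,\gamma\}\le N$ for stored labels.} Copying a label does not average out its noise. The printed theorem says ``$T\in[N]$''; if $N$ there means $N_{\rm off}$, our condition is already implied.
\item[(d)] \emph{The weight of the offline term.} The brackets in Definition~4.2 of \citet{bose} give $(t-1)\gamma\Coff$ where $D_t$ has $\gamma\Coff$. Their proof (through the quantity $\mathcal I^{(t)}$ in their Appendix~A.2) and their linear MDP application both use the weight $\gamma$, as we do.
\end{enumerate}

\begin{theorem}\label{thm:lower}
Fix any $c>0$ and let $\delta=1/10$. If any one of (a)--(d) is undone and the other three are kept, then \eqref{eq:main} fails, whatever its implied constant.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\section{Conclusion and Future Work}\label{sec:conclusion}
The HPO guarantee follows from one exponential moment and one well-chosen round. The offline labels enter in a single place, Lemma~\ref{lem:batch}, so other replay schemes can be analyzed by replacing that lemma. We have not determined whether the term $R$ in $M$ is needed for stored labels.

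\appendix

\section{Upper Bound Proofs}\label{app:upper}

We use Hoeffding's lemma \citep{hoeffding}: if $X$ lies in an interval of length $\ell$, then $\E e^{s(X-\E X)}\le e^{s^2\ell^2/8}$ for all real $s$.

\subsection{Concentration Lemmas}

For a fixed $\pi\in\Pi$, we drop the superscripts on $h$, $g$ and $\Coff$, and put $W(z)=\sqrt{p_\pi(z)/p_{\pistar}(z)}$. Let $0<\theta\le1/M$ be deterministic, and put $\kappa=\theta/(2B^2)$.

\begin{lemma}[One label]\label{lem:label}
If a fixed pair $(\tau,\taut)$ receives a Bradley--Terry label, then $\E W\le1-g^2/(2B^2)$ and $\E W^\theta\le1-\kappa g^2$, where $g=g(\tau,\taut)$.
\end{lemma}

\begin{proof}
Order the pair so that $u=e^{g/2}\le1$. Let $p$ be the probability that $\tau$ wins, and $q=1-p$. By \eqref{eq:p}, $p_\pi$ gives the two labels probabilities proportional to $pu^2$ and $q$. Hence
\[
1-(\E W)^2=1-\frac{(pu+q)^2}{pu^2+q}=\frac{pq(1-u)^2}{pu^2+q}\ge pq(1-u)^2\ge\frac{g^2}{B^2},
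\]
because $pq\ge e^{-R}/4$ and $1-u\ge|g|/(2+|g|)\ge|g|/(2+4V)$. Now use $\sqrt{1-x}\le1-x/2$ and $W^\theta\le1+\theta(W-1)$.
\end{proof}

\begin{lemma}[One minibatch]\label{lem:batch}
For every $t$, $\ \E\prod_{z\in\cD^{(t)}_{\rm off}}W(z)^\theta\le e^{-\kappa\gamma\Coff}$.
\end{lemma}

\begin{proof}
For fresh labels the draws are independent, and Lemma~\ref{lem:label} gives the bound $(1-\kappa\Coff)^\gamma$.

For stored labels, let $W_1,\dots,W_N$ be the values of $W$ on the dataset; they are independent. Put $\nu=\gamma/N$ and $\phi(w)=e^{\nu(w^\theta-1)}$. Given the labels, the product has mean $(\frac1N\sum_jW_j^\theta)^\gamma\le\prod_j\phi(W_j)$, by $x\le e^{x-1}$. Since $W_j^2\le1+e^R$, each $W_j$ lies in $(0,e^{(1+R)/2}]$, where $w^\theta<2$. On this interval $\phi$ is concave, as $\phi''(w)$ has the sign of $\theta(1+\nu w^\theta)-1\le0$. So $\phi(W_j)\le1+\nu\theta(W_j-1)$, the tangent at $1$. Writing $g_j$ for the value of $g$ on pair $j$, Lemma~\ref{lem:label} gives $\prod_j\E\phi(W_j)\le\prod_je^{-\nu\kappa g_j^2}=e^{-\kappa\gamma\Coff}$.
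\end{proof}

Put $\lambda=\alpha/\beta$ and $n=n_t=t-1+\gamma$. The objective that selects $\pi^{(t)}$, minus its value at $\pistar$, is
\[
F_t(\pi)=\lambda\sum_{\tau\in\cD^{(t-1)}_{\rm opt}}h(\tau)-2\sum_{z\in\cD^{(t-1)}_{\rm hyb}}\log W(z).
\]

\begin{lemma}[The whole objective]\label{lem:obj}
With probability at least $1-\delta$, for all $2\le t\le T$ and $\pi\in\Pi$,
\[
F_t(\pi)\ge\lambda n\,\E_{\pit^{(t-1)}}h+\frac{D_t(\pi)}{B^2}-2ML-3\lambda V\sqrt{nL}.
\]
\end{lemma}

\begin{proof}
Fix $t$ and $\pi$, and write $m=\E_{\pit^{(t-1)}}h$. The variable
\[
Z=\exp\Big\{\frac\theta2\Big(\lambda nm+\frac{D_t(\pi)}{B^2}-\theta\lambda^2V^2n-F_t(\pi)\Big)\Big\}
\]
factors, in the order in which the data are drawn, as
\[
\prod_{i<t}\underbrace{W(z_i)^\theta\,e^{\kappa\,\E_{\pi^{(i)}\otimes\pit^{(i)}}[g^2]}}_{X_i}
\ \cdot\ \underbrace{e^{\kappa\gamma\Coff}\prod_{z\in\cD^{(t-1)}_{\rm off}}W(z)^\theta}_{Y}
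\ \cdot\prod_{\tau\in\cD^{(t-1)}_{\rm opt}}\underbrace{e^{\theta\lambda(m-h(\tau))/2-\theta^2\lambda^2V^2/2}}_{U_\tau}.
\]
Integrate from right to left, each time conditioning on the whole past, including any stored labels. Each $U_\tau$ has conditional mean at most $1$, by Hoeffding's lemma with $\ell=4V$. The conditional mean of $Y$ depends only on the stored labels, if there are any, so it is fixed before round~$1$. Each $X_i$ has conditional mean at most $1$, by Lemma~\ref{lem:label} averaged over the pair. Therefore $\E Z\le\E Y\le1$, by Lemma~\ref{lem:batch}.

By Markov's inequality, $Z\le e^L$ except with probability $\delta/(|\Pi|T)$. That is,
\[
\lambda nm+D_t(\pi)/B^2-F_t(\pi)\le2L/\theta+\theta\lambda^2V^2n.
\]
Take $1/\theta=M+\lambda V\sqrt{n/L}$, and a union bound over $t$ and $\pi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:any}}

Work on the event of Lemma~\ref{lem:obj}. At least $T/2$ rounds satisfy $t>T/2$, so one of them has $I_t\le2\,\SEC/T$. For this round write $\pi=\pi^{(t)}$, $\pit=\pit^{(t-1)}$ and $D=D_t(\pi)$. Realizability gives $F_t(\pi)\le F_t(\pistar)=0$. Now use \eqref{eq:gap}, bound the first term below by the definition of $I_t$, and bound the second by Lemma~\ref{lem:obj}:
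\begin{align*}
\gap(\widehat\pi)\le\gap(\pi)&=\E_{\pi\otimes\pit}\,g+\E_{\pit}\,h\\
&\le\sqrt{I_t}\,\big(V+\sqrt D\big)-\frac{D}{\lambda nB^2}+\frac{2ML}{\lambda n}+3V\sqrt{\frac Ln}\\
&\le V\sqrt{I_t}+\frac{\lambda nB^2I_t}{4}+\frac{2ML}{\lambda n}+3V\sqrt{\frac Ln}.
\end{align*}
The last step maximizes a quadratic in $\sqrt D$. Since $t-1\ge\lfloor T/2\rfloor\ge T/3$, we have $n\ge(T+\gamma)/3$ and $a/3\le\lambda n\le a$. This gives \eqref{eq:any}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Put $A=(V+R)e^{2R}$ and $K=(1+\gamma/T)\log T$, and let $\varepsilon=A\sqrt{KL\,\SEC/T}$ be the printed bound. The prescribed $\alpha$ gives $a=cKL/\varepsilon$ and $a\,\SEC/T=c\varepsilon/A^2$. Also $K,L\ge\log2$, and $B\le12A$ because $V+R\ge1$. So \eqref{eq:any} becomes
\[
\gap(\widehat\pi)\lesssim(1+M/K)\,\varepsilon+V\sqrt{L/(T+\gamma)}.
\]
Both $\varepsilon$ and the last term are at most a constant times the right side of \eqref{eq:main}. We are therefore done whenever $M\lesssim K$. This holds for fresh labels. It also holds for stored labels with $R\le\log T$, since $\gamma/N\le1+\gamma/T$. If $R>\log T$, then $e^{2R}>T^2$, and \eqref{eq:main} follows from the trivial bound $\gap(\widehat\pi)\le2V$. \qed

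\section{Lower Bound Proofs}\label{app:lower}

We prove Theorem~\ref{thm:lower}. Every example has one initial state, $H=1$, a uniform $\piref$, and the constant sampler $\pit^{(t)}=\piref$.

\subsection{Parts (a), (b) and (c): Two Actions}

Take actions $+$ and $-$ with rewards $R$ and $0$, and let $\beta=R$. Define $\pi_v(+)=\sigma(v)$, so that $\piref=\pi_0$ and $\pistar=\pi_1$. Let $\Pi=\{\pi_0,\pi_1,\pi_u\}$ with $-2\le u<0$. Both assumptions hold with $V=2R$. Each suboptimal policy in $\Pi$ has gap at least $R\,\mathrm{KL}(\pi_0\|\pi_1)=R\log\cosh(1/2)>R/10$. For all $v$ and $w$,
\[
\E_{\pi_v\otimes\pi_0}\,g^{(\pi_v)}=R(v-1)\big(\sigma(v)-\tfrac12\big),
\qquad
\E_{\pi_w\otimes\pi_0}\big[(g^{(\pi_v)})^2\big]=\tfrac12R^2(v-1)^2.
\]
The first expression vanishes for $v\in\{0,1\}$. Hence $0<\SEC\lesssim u^2\log T$, uniformly in $R$ and $\gamma$.

\paragraph{(a)} Let $R=1$, $T=2$ and $\gamma=0$. With probability $1/4$, the first pair consists of two equal actions and the one optimism sample is $+$. Then $F_2(\pi_0)<0$, so neither iterate is optimal and the gap exceeds $1/10$. Without the floor, the bound is $O(|u|)$, which tends to $0$ with $u$.

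\medskip
For (b) and (c), take $u=-2$ and $\gamma=2T$ with $T$ large, and let every offline pair be $\{+,-\}$. For $R\le1$ the right side of \eqref{eq:main} is $O(R\log^{3/2}T/\sqrt T)$. It therefore suffices to show that, with probability above $1/10$, we have $F_t(\pi_{-2})<0$ for all $2\le t\le T$, so that $\pistar$ is never selected. Note that
\[
\E_{\pi_0}\log\frac{\pi_{-2}}{\pi_1}=\log\frac{\cosh(1/2)}{\cosh1}<-0.3.
\]
By Hoeffding's inequality, with probability $1-Te^{-\Omega(T)}$ the optimism part of $F_t(\pi_{-2})$ is at most $-\alpha n_t/4$ for all such $t$. Call this event $\mathcal E$. Its probability does not depend on $R$.

\paragraph{(b)} Take $N=2T$, fix $T$, and let $R\to0$. Since $\beta/(V+R)=1/3$, the prescribed $\alpha$ stays bounded away from $0$. Each comparison contributes at most $3R$ to $F_t(\pi_{-2})$, because $\log\sigma$ is $1$-Lipschitz. On $\mathcal E$ we get $F_t(\pi_{-2})\le n_t(3R-\alpha/4)<0$ once $R$ is small.

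\paragraph{(c)} Take $R=1$ and $N=1$, with a stored label. With probability $\sigma(-1)>1/4$, this label prefers $-$. Each of the $2T$ offline draws then contributes $\log(\sigma(-1)/\sigma(2))<-1$ to $F_t(\pi_{-2})$. Each of the fewer than $T$ online pairs contributes at most $\log(\sigma(1)/\sigma(-2))<2$. If $\mathcal E$ also occurs, then $F_t(\pi_{-2})<0$ in every round.

\subsection{Part (d): Many Actions}

Take $d$ actions indexed modulo $d$, with $d$ large. Let $\beta=1/d$, $R=V=1$, $\gamma=N=d$ and $T=\lceil d^{3/4}\rceil$. The offline pairs are $\{j,j+1\}$, with stored labels. In instance $i$, action $i$ has reward $1$ and all others have reward $0$. Let $\pi_i$ be the optimal policy of instance $i$, and let $\Pi=\{\piref,\pi_1,\dots,\pi_d\}$. Both assumptions hold. In instance $i$ we have $J_\beta(\pi_i)\ge1-(\log d)/d$. Every other policy in $\Pi$ has $J_\beta\le1/d$, and hence gap at least $1/2$.

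Every suboptimal policy in $\Pi$ has $|g|\le2$ everywhere and $|g(i,i+1)|\ge1$, so $\gamma\Coff\ge1$. With the weight $(t-1)\gamma$, the $t$-th summand of the coefficient is thus at most $4/(1\vee(t-1))$. The coefficient is positive and $O(\log T)$, and \eqref{eq:main} would give a gap of $O(d^{-1/4}\log^{3/2}d)$. By symmetry, the prescribed $\alpha$ is the same in all $d$ instances.

Run HPO with this $\alpha$ and a fixed tie-breaking rule when all rewards are zero. Call action $i$ \emph{touched} once it is drawn in an online pair or $\pi_i$ becomes one of the first $T$ iterates. At most $3T$ actions are touched, so some $i$ is touched with probability at most $3T/d$. Given the stored labels, the run up to the moment when $i$ is touched has the same law in instance $i$ as under zero reward. Only two stored labels have a different law, and their joint likelihood ratio is at most $4$. In instance $i$, the optimal policy is therefore an iterate with probability at most $12T/d\to0$. So the gap is at least $1/2$ with probability tending to $1$. \qed

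\end{document}
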